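# GreedyBiO: Exploration-Free Bilevel Performative Optimization over General Response Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that optimize a performative risk usually learn how the data respond by deploying deliberately perturbed decisions. We ask what can be guaranteed when no such experiment is allowed. We consider smooth, Lipschitz, nonconvex bilevel risks $\Phi$ with a strongly convex lower level and unknown smooth responses with bounded noise at both levels. Our algorithm, GreedyBiO, deploys only mini-batch hypergradient iterates and empirical lower-level solutions. Given any finite class $\mathcal M$ of smooth response models that contains an accurate one, it drives the expected average of $\nabla\Phi^\top\Gamma\nabla\Phi$ below $\epsilon$ with $\mathcal O(\epsilon^{-2}(1+\log|\mathcal M|))$ samples. Here $\Gamma$ is the normalized covariance of its own update. The bound needs no identifiability or excitation assumption and has no explicit dependence on dimension. It gives ordinary stationarity if $\Gamma$ is uniformly positive definite, or under a controllability condition that noise of rank one can satisfy. Over general classes, no algorithm improves the exponent of $\epsilon$, even with unrestricted exploration. For location families with decision dimensions $d_x,d_y$, a least-squares version attains the same guarantee with $\widetilde{\mathcal O}((d_x+d_y)\epsilon^{-2})$ samples and derivative evaluations.

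## 1 Introduction

In performative prediction, a deployed decision changes the data on which it is evaluated (Perdomo et al., 2020). In the bilevel version (Lu, 2023), this happens at both the upper level (UL) and the lower level (LL):

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=\mathop{\mathbb E}_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),\qquad
y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathop{\mathbb E}_{\zeta\sim\mathcal D(x)}g(x,y;\zeta).\tag{1}
$$

The losses $f,g$ are known and the distribution maps $\mathcal C,\mathcal D$ are not. A random point $\bar x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

The gradient of $\Phi$ involves derivatives of both maps, which samples from one deployment do not reveal. AdaBiO (Anonymous, 2027) obtains them for location families by adding Gaussian vectors to the deployed decisions, and leaves other maps open. Most single-level methods also rely on perturbations (Miller et al., 2021; Liu et al., 2024; Hikima & Takeda, 2025).

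In credit scoring, such an experiment means judging real borrowers by a randomly altered rule. A lender may be unable to do this. Yet omitting it is risky: a greedy learner can settle on a wrong decision at which new data never contradict its model (Lai & Robbins, 1982; den Boer & Zwart, 2014).

Our starting point is that mini-batch training already varies the decision. A batch of size $B$ moves it randomly by about $B^{-1/2}$, and the next batch measures the effect with error about $B^{-1/2}$. The two scales cancel, so each update can supply a constant amount of information about the response.

Three difficulties stand between this observation and a theorem. First, in a general model class, accuracy at past decisions need not identify the maps. Second, the noise may be degenerate. The hypergradient error then need not vanish, and the usual descent analysis fails. Third, the variation comes from the same data that produce the predictions, and the bilevel risk is observed only with bias.

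### 1.1 Contributions

The following results hold under the smoothness, bounded-noise and model assumptions of Section 3.

- **GreedyBiO algorithm.** We give a deterministic method with no perturbations and no optimism bonus. It handles location families, nonlinear pushforward maps with unknown base distributions, and arbitrary finite lists of smooth distribution maps.
- **Convergence and complexity analysis.** We show that predicting the change in risk along one's own steps suffices for descent. It also forces the true gradient to be small in every direction in which the update fluctuates (Theorem 1). Corollary 1 gives three conditions for ordinary stationarity. Theorem 2 shows that exploration cannot improve the exponent over general classes.
- **Degenerate noise.** In a family of problems with gradient noise of rank one, GreedyBiO handles all sufficiently small linear responses exactly when Kalman's rank condition holds (Proposition 2).

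Table 1: Samples needed for an $\epsilon$-stationary point of a smooth nonconvex performative risk.

| Algorithm | Bilevel | Response model | Explores | Samples |
|---|---|---|---|---|
| Zeroth-order (Hikima & Takeda, 2025) | no | none | yes | $\mathcal O(d_x^2\epsilon^{-3})$ |
| AdaBiO (Anonymous, 2027) | yes | location | yes | $\widetilde{\mathcal O}(\epsilon^{-1})$ exploratory, $\widetilde{\mathcal O}(\epsilon^{-2})$ base draws |
| GreedyBiO | yes | location | no | $\widetilde{\mathcal O}((d_x+d_y)\lambda^{-2}\epsilon^{-2})$ |
| GreedyBiO | yes | finite class | no | $\mathcal O(\lambda^{-2}\epsilon^{-2}(1+\log\lvert\mathcal M\rvert))$ |
| Lower bound | yes | two models | allowed | $\Omega(\epsilon^{-2})$ |

The GreedyBiO rows assume Corollary 1(a) or (b) with parameter $\lambda$. The AdaBiO row treats iterate norms and dimensions as constants.

## 2 Proposed GreedyBiO Algorithm

### 2.1 Response Models

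A *round at $x$* draws $\zeta_1,\dots,\zeta_B\sim\mathcal D(x)$, computes the minimizer $\hat y$ of $\sum_i g(x,\cdot\,;\zeta_i)$, deploys $\hat y$, and draws $\xi_1,\dots,\xi_B\sim\mathcal C(\hat y)$. Its observed risk is $V=\frac1B\sum_i f(x,\hat y;\xi_i)$.

A *response model* $m=(T_m,U_m,c_m)$ predicts what would happen at another decision. The map $T_m(x,\zeta;x')$ moves an LL sample from $x$ to $x'$, and $U_m(y,\xi;y')$ does the same for a UL sample. The scalar $c_m(x;x')$ corrects the risk. We require $T_m(x,\zeta;x)=\zeta$, $U_m(y,\xi;y)=\xi$ and $c_m(x;x)=0$. A model and a round at $x$ define the surrogate risk

$$
\begin{aligned}
\hat y_m(x')&=\arg\min_y\sum_i g\big(x',y;T_m(x,\zeta_i;x')\big),\\
\widehat\Phi^x_m(x')&=\frac1B\sum_i f\big(x',\hat y_m(x');U_m(\hat y,\xi_i;\hat y_m(x'))\big)+c_m(x;x').
\end{aligned}\tag{2}
$$

Its population version $\Psi^x_m$ uses $\mathcal D(x)$, $y^*(x)$ and $\mathcal C(y^*(x))$ in place of the LL batch, $\hat y$ and the UL batch. The model's prediction error is

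$$e_m(x,x')=\Psi^x_m(x')-\Phi(x'),\qquad\text{so that } e_m(x,x)=0 .$$

Gradients of $\widehat\Phi^x_m$, $\Psi_m^x$, $c_m$ and $e_m$ are always taken in $x'$. We call $m$ *exact* if $e_m\equiv0$. There are three main examples.

- **Location families.** Take $T=\zeta+\widehat A_d(x'-x)$, $U=\xi+\widehat A_c(y'-y)$ and $c=0$.
- **Pushforward maps.** A model with $c=0$ is exact if $T$ pushes $\mathcal D(x)$ to $\mathcal D(x')$ and $U$ pushes $\mathcal C(y)$ to $\mathcal C(y')$. The base distributions need not be known.
- **Fully specified maps.** For a candidate pair of maps, let $T,U$ leave samples unchanged. Let $c$ be minus the error that the uncorrected model would have if the candidate were true. The true candidate then gives an exact model.

### 2.2 Performative Hypergradient Estimation

Given probability weights $\pi$ on models, a round at $x$ produces the direction

$$h=\sum_m\pi(m)\,\nabla\widehat\Phi^x_m(x).\tag{3}$$

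For a location model, this is the hypergradient formula of AdaBiO evaluated on observed samples. For pushforward models, it is a bilevel form of the estimator of Cyffers et al. (2024).

We allow errors of norm at most $1/B$ in computing $\hat y$ and $h$. The solvers are deterministic and may be warm-started from the latest training round.

### 2.3 GreedyBiO for Bilevel Performative Risk

Training rounds move the decision, and audit rounds update the model. Both take place at the algorithm's own iterates.

**Algorithm 1** GreedyBiO

**Require:** $x_0$, $R$, $K$, $B$, stepsize $\alpha$, weights $\pi_0$. For $r=0,\dots,R-1$:

1. Set $x_{r,0}=x_r$.
2. For $j=0,\dots,K-1$, run a training round at $x_{r,j}$, compute $h_{r,j}$ by Eq. (3) with weights $\pi_r$, and set $x_{r,j+1}=x_{r,j}-\alpha h_{r,j}$.
3. While each of $x_{r,0},\dots,x_{r,K}$ is deployed, also run one audit round with fresh samples.
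4. Set $x_{r+1}=x_{r,K}$ and update the model by Eq. (4) or Eq. (5).

**Finite classes.** Let $\pi_0$ be uniform on $\mathcal M$. Let $V_j$ be the observed risk of audit $j$, and let $p_j(m)$ be the change of the $j$-th training surrogate from $x_{r,j}$ to $x_{r,j+1}$. With a constant $\eta$ specified in Appendix C, set

$$\pi_{r+1}(m)\propto\pi_r(m)\exp\Big(-\eta B\sum_{j<K}\big(V_{j+1}-V_j-p_j(m)\big)^2\Big).\tag{4}$$

**Location families.** Here $\pi_r$ is a point mass at the current matrix estimates. For the LL map, let $X_r$ have columns $\sqrt B(x_{r,j+1}-x_{r,j})$, and let $Z_r$ have columns $\sqrt B(\bar\zeta_{j+1}-\bar\zeta_j)$. Bars denote audit means. For the UL map, use the audit solutions $\hat y_j$ and means $\bar\xi_j$ instead. At each level, start from $S_0=I$ and $\widehat A_0=0$, and set

$$S_{r+1}=S_r+X_rX_r^\top,\qquad \widehat A_{r+1}=\Pi\big(\widehat A_r+(Z_r-\widehat A_rX_r)X_r^\top S_{r+1}^{-1}\big).\tag{5}$$

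The map $\Pi$ projects onto $\{\|A\|_F\le\bar a\}$ in the norm $\|AS_{r+1}^{1/2}\|_F$.

## 3 Main Theoretical Results

Fix $L\ge2$. A differentiable map is *regular* if it and its Jacobian are $L$-Lipschitz. Norms are Euclidean or operator norms unless marked otherwise.

**Assumption 1.** *The maps $f$ and $\nabla_yg$ are regular jointly in all arguments, $g$ is $\gamma$-strongly convex in $y$, and $\Phi(x_0)-\inf\Phi\le\Delta$.*

**Assumption 2.** *There are random regular maps $z$ and $w$ with $z(x)\sim\mathcal D(x)$ and $w(y)\sim\mathcal C(y)$ for all $x,y$. Any two realizations of $z$, or of $w$, differ by at most $L$ at every point.*

**Assumption 3.** *One of the following holds.*

- *(F) The algorithm uses Eq. (4) on a finite class $\mathcal M$. For each model, $T_m$, $U_m$, their Jacobians in the last argument, and $\nabla c_m$ are jointly $L$-Lipschitz, and $\|\nabla c_m\|\le L$. Some $m^*\in\mathcal M$ satisfies $\|\nabla e_{m^*}(x,x')\|\le B^{-1/2}$ whenever $\|x'-x\|\le1$. Put $\Xi=\log|\mathcal M|$.*
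- *(L) The algorithm uses Eq. (5), and $z(x)=\zeta^{(0)}+A_dx$, $w(y)=\xi^{(0)}+A_cy$, with $\|A_d\|_F,\|A_c\|_F\le\bar a\le L/2$. Put $\Xi=(d_x+d_y)\log(2RB)$.*

Assumption 1 collects the loss conditions used for AdaBiO. Assumption 2 allows nonlinear and heterogeneous responses, but requires bounded noise where AdaBiO allows subgaussian noise. Fully specified candidates that satisfy Assumption 2 meet the regularity in (F) after enlarging $L$, by Lemma 4(i).

The tolerance in (F) also permits infinite classes. Suppose a class of such models contains an exact one, and $\nabla e_\theta$ is uniformly Lipschitz in a parameter $\theta$ from the unit ball of $\mathbb R^p$. Then a net satisfies (F) with $\Xi=\mathcal O(p\log(2B))$.

Throughout, $C$ denotes constants depending only on $L,\gamma,K$. Constants in $\mathcal O(\cdot)$ may also depend on $\alpha$. We fix $0<\alpha\le\alpha_0$, where $\alpha_0(L,\gamma,K)\le1$ is sufficiently small. In particular, every step has length at most one.

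Let $\mathcal F_r$ be the history before iteration $r$. Write $\|u\|_\Gamma^2=u^\top\Gamma u$ and $t\wedge1=\min\{t,1\}$, and define

$$
\Gamma_r=B\operatorname{Cov}\Big(\sum_{j<K}h_{r,j}\,\Big|\,\mathcal F_r\Big),\qquad H_r=\sum_{j<K}\|h_{r,j}\|^2,
$$

$$
\rho_r=\sum_m\pi_r(m)\Big[\Big(B\sum_{j<K}e_m(x_{r,j},x_{r,j+1})^2\Big)\wedge1\Big].
$$

The quantity $\rho_r$ measures how well the models predict the effect of the steps actually taken. We first bound its sum.

**Proposition 1 (Prediction error).** *Under Assumptions 1–3,*

$$\sum_{r<R}\mathbb E\rho_r\le C\Big(\Xi+\alpha^2\sum_{r<R}\mathbb EH_r+\frac RB\Big).$$

This does not say that the maps or the hypergradient are learned. The next lemma shows that descent requires neither.

**Lemma 1 (Descent without identification).** *Under Assumptions 1–3,*

$$\mathbb EH_r\le\frac4\alpha\,\mathbb E[\Phi(x_r)-\Phi(x_{r+1})]+C\,\mathbb E\rho_r+\frac C{\alpha^2B}.$$

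The iterates therefore slow down on average, possibly at a wrong point. However, a model with a wrong slope must mispredict whenever the decision fluctuates along that slope.

**Lemma 2 (Self-excitation).** *Under Assumptions 1–3, $\operatorname{tr}\Gamma_r\le C$ and*

$$\mathbb E\|\nabla\Phi(x_r)\|^2_{\Gamma_r}\le C\big(\alpha^{-2}\mathbb E\rho_r+\mathbb EH_r+1/B\big).$$

**Theorem 1 (Convergence complexity).** *Suppose Assumptions 1–3 hold, and let $\delta=(\Delta+\Xi)/R+1/B$.*

- ***Convergence:*** *For all $R,B\ge1$,*

$$\frac1R\sum_{r<R}\mathbb E\Big[\max_{0\le j\le K}\|\nabla\Phi(x_{r,j})\|^2_{\Gamma_r}+H_r\Big]=\mathcal O(\delta).\tag{6}$$

- ***Sample complexity:*** *The algorithm draws $2(2K+1)RB$ samples in total. For $\epsilon\le1$, the left side of Eq. (6) is at most $\epsilon$ with $\mathcal O((1+\Delta+\log|\mathcal M|)\epsilon^{-2})$ samples under (F), and with $\widetilde{\mathcal O}((\Delta+d_x+d_y)\epsilon^{-2})$ samples under (L).*
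- ***Computation complexity:*** *Under (L), after the first LL solve, it uses $\mathcal O(RB\log(2B))$ gradients and Hessian- or Jacobian-vector products, and $2R$ updates of the form (5).*

Eq. (6) covers every deployed UL decision. To pass to ordinary stationarity, define

$$\mathrm{Gap}=\frac1R\sum_{r<R}\mathbb E\max_{0\le j\le K}\|\nabla\Phi(x_{r,j})\|^2 .$$

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $\lambda\in(0,1]$. Each condition below is assumed almost surely for all $r$.*

*(a) If $\Gamma_r\succeq\lambda I$, then $\mathrm{Gap}=\mathcal O(\delta/\lambda)$.*

*(b) Suppose that, given the past, each $h_{r,j}$ has mean within $L/B$ of $b_r(x_{r,j})$ and covariance at least $\Sigma_r/B$. Here the regular vector field $b_r$ and the matrix $\Sigma_r\succeq0$ are $\mathcal F_r$-measurable. Let $J_r$ be the Jacobian of $b_r$ at $x_r$, and define the controllability Gramian*

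$$W_r=\sum_{j<K}(I-\alpha J_r)^j\,\Sigma_r\,(I-\alpha J_r^\top)^j .$$

*If $W_r\succeq\lambda I$ whenever $\|b_r(x_r)\|^2\le\lambda$, then $\mathrm{Gap}=\mathcal O(\delta/\lambda)$.*

*(c) If $|\langle\nabla e_m(x_r,x_r),u\rangle|\le\Lambda\|u\|_{\Gamma_r}$ for all $u$ and all models used, then $\mathrm{Gap}=\mathcal O(\delta+\Lambda\sqrt\delta)$.*

In (b), the dynamics carry noise into directions that initially have none. In (c), the models can be wrong only in directions that fluctuate, and no eigenvalue bound is needed.

We next compare with algorithms that explore.

**Theorem 2 (Lower bounds).** *There are absolute constants $c>0$ and $L$ such that the following hold for every $N\ge1$, with $d_x=d_y=\gamma=\Delta=1$. All instances satisfy Assumptions 1–2, and GreedyBiO with exact solves has $\Gamma_r\ge1/2$ on them for a class of two models. The class meets (F) and contains an exact model.*

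*(a) There are two instances such that every adaptive randomized algorithm using $N$ samples has output $\bar x$ with $\mathbb E\,\Phi'(\bar x)^2\ge c/\sqrt N$ on one of them.*

*(b) There are two location instances such that every algorithm drawing its LL samples at $x_1,\dots,x_N\in[-1,1]$ has $\frac1N\sum_t\mathbb E\,\Phi'(x_t)^2\ge c/\sqrt N$ on one of them.*

**Remark 1.** We claim optimality only in the exponent of $\epsilon$. For location families, the lower bound concerns bounded deployments and not the final output. Since $\operatorname{tr}\Gamma_r\le C$, Corollary 1(a) requires $\lambda\le C/d_x$, so dimension enters through $\lambda$. Under (F), the running time is linear in $|\mathcal M|$.

## 4 Applications

**Strategic learning with location families.** Assume (L) and exact solves. Given the LL batch, $h$ is an average of $B$ independent copies of

$$\nabla_xf+\widehat J^\top(\nabla_yf+\widehat A_c^\top\nabla_\xi f),$$

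where $\widehat J$ is the Jacobian of $\hat y_m$. Suppose the covariance of $(\nabla_xf,\nabla_yf,\nabla_\xi f)$ under $\mathcal C(y)$ always dominates $\operatorname{diag}(\lambda_1I,\lambda_2I,0)$. The law of total variance, applied to the last training round, gives

$$\Gamma_r\succeq\lambda_1I+\lambda_2\,\mathbb E[\widehat J^\top\widehat J\mid\mathcal F_r].$$

Credit classification in Anonymous (2027) uses an LL loss of the form $g=\ell(y;\zeta)+\frac\tau2\|y-x\|^2$. For this form, $\widehat J=(\overline{\nabla^2_{yy}g})^{-1}(\tau I-\overline{\partial_\zeta\nabla_y\ell}\,\widehat A_d)$, with bars denoting batch means. If $\bar a\|\partial_\zeta\nabla_y\ell\|\le\tau/2$, then $\widehat J^\top\widehat J\succeq(\tau/2L)^2I$. Under our assumptions, Corollary 1(a) then applies as soon as $\lambda_1$ or $\lambda_2$ is positive.

**Noise of rank one.** Let $0\prec P\preceq I$ be a $d\times d$ matrix, and let $u_1$ be the first coordinate vector. Consider

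$$g=\tfrac12\|y-x\|^2,\qquad f=\psi(x)+\sin(\langle u_1,x\rangle+\xi_1)+\xi_2,\qquad\psi(x)=\sqrt{1+x^\top Px}.$$

Here $\xi_1$ is uniform on $[0,2\pi]$, and $\xi_2$ is bounded noise plus $\langle a,y\rangle$. The models are finitely many candidate slopes, including the true slope $a$. Run GreedyBiO with $x_0=0$, $K=d$ and exact solves.

**Proposition 2.** *Let $\mathcal V=\operatorname{span}\{u_1,Pu_1,\dots,P^{d-1}u_1\}$. If $\mathcal V=\mathbb R^d$, there are $a_0,\lambda>0$, depending on $P$ and $\alpha$, such that $\mathrm{Gap}=\mathcal O(\delta/\lambda)$ for every class of slopes of norm at most $a_0$. Otherwise, for every small nonzero $a\perp\mathcal V$, the class $\{a,-a\}$ gives $\mathrm{Gap}\ge\|a\|^2$ for all $R$ and $B$.*

A single noisy coordinate can thus replace exploration in all $d$ directions. The second case shows that the weight $\Gamma_r$ cannot be removed from Theorem 1.

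## 5 Conclusion

For smooth bilevel performative problems with bounded noise and an accurate model class, greedy training reaches stationarity in the norm defined by its own fluctuations. When those fluctuations are uniformly nondegenerate, or satisfy the controllability condition, this gives ordinary stationarity with the exponent that is optimal over general classes. The optimal dependence on dimension and condition number remains open, as does the case of drifting environments.

## A Related Work

**Performative prediction.** Lu (2023) computes stable points of bilevel problems. Anonymous (2027) poses the stationarity problem studied here. Recent single-level methods of Hamaguchi et al. (2026) and Du et al. (2026) use perturbed deployments. Zeroth-order methods need no model class, so their rates in Table 1 answer a harder estimation problem. The closest method without perturbations is that of Izzo et al. (2021), which differences past iterates and is analyzed for one-dimensional Gaussian responses. Cheng et al. (2024) study identification without randomization.

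**Greedy learning.** The idea that existing randomness can replace exploration has precedents. Kannan et al. (2018) and Bastani et al. (2021) use the diversity of exogenous contexts in bandits. Keskin & Zeevi (2018) show that limiting memory can prevent incomplete learning. Here the randomness comes from the training batch, may be degenerate, and is used with a general model class.

**Techniques.** Reducing decision making to online prediction follows the approach of Foster & Rakhlin (2020), whose algorithm explores. Proposition 1 adapts the analyses of tempered posteriors (Zhang, 2006) and the online Newton step (Hazan et al., 2007). Lemma 4(iv) uses the replacement argument of Bousquet & Elisseeff (2002). Theorem 2 adapts the two-point constructions of Polyak & Tsybakov (1990) and Broder & Rusmevichientong (2012).

## B Stability and Smoothness

A function of independent inputs is *$c$-stable* if replacing one input changes it by at most $c$ in norm. Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

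**Lemma 3.** *Let the random vector $X$ be a $c$-stable function of $n$ independent inputs, and let $\kappa\ge\max\{1,nc^2\}$. Then $\operatorname{Var}X\le nc^2$ and $\mathbb E\|X-\mathbb EX\|^4\le81nc^2\operatorname{Var}X$. Moreover, for an absolute constant $C_0$,*

$$(\|\mathbb EX\|^2\wedge1)+\operatorname{Var}X\le C_0\kappa\,\mathbb E(\|X\|^2\wedge1).\tag{7}$$

*Proof.* The Doob martingale increments $d_i$ of $X$ satisfy $\|d_i\|\le c$ and $\sum_i\mathbb E\|d_i\|^2=\operatorname{Var}X$. For Hilbert-valued martingales, Burkholder (1988) gives

$$\mathbb E\Big\|\sum_id_i\Big\|^4\le81\,\mathbb E\Big(\sum_i\|d_i\|^2\Big)^2 .$$

This proves the first two claims.

Let $X'$ be an independent copy of $X$, and put $D=X-X'$ and $\tau=1296\kappa$. Then $\mathbb E\|D\|^2=2\operatorname{Var}X$ and $\mathbb E\|D\|^4\le\tau\operatorname{Var}X$. Since $t\wedge1\ge t/\tau-t^2/\tau^2$ for $t\ge0$,

$$\operatorname{Var}X/\tau\le\mathbb E(\|D\|^2\wedge1)\le4\,\mathbb E(\|X\|^2\wedge1).$$

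Finally, $\|\mathbb EX\|^2\wedge1\le2\,\mathbb E(\|X\|^2\wedge1)+2\operatorname{Var}X$. ∎

By Assumption 2, we may generate a round at $x$ as $\zeta_i=z_i(x)$ and $\xi_i=w_i(\hat y)$. Its inputs are the $2B$ independent maps $z_i,w_i$.

**Lemma 4.** *Under Assumptions 1–2, the following hold for all $x,x'$ and every model with the regularity in (F), including the location models in (L).*

*(i) The map $y^*$ is $C$-Lipschitz. The gradients of $\Phi$, $\Psi^x_m$ and $\widehat\Phi^x_m$ are bounded by $C$ and $C$-Lipschitz. Moving $x$ to $\tilde x$ with the inputs fixed changes $\nabla\Psi^x_m(x')$ by at most $C\|x-\tilde x\|$, and changes $\nabla\widehat\Phi^x_m(x')$ by at most $C(\|x-\tilde x\|+1/B)$.*

*(ii) The quantities $\hat y$, $V$ and $\nabla\widehat\Phi^x_m(x')$ are $C/B$-stable.*

*(iii) $\|\hat y-y^*(x)\|\le C$, $\ \mathbb E\|\hat y-y^*(x)\|^2\le C/B$, and $\mathbb E\|\nabla\widehat\Phi^x_m(x')-\nabla\Psi^x_m(x')\|^4\le C/B^2$.*

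*(iv) $\|\mathbb E\hat y-y^*(x)\|+|\mathbb EV-\Phi(x)|\le C/B$.*

*Proof.* Each risk has the form $\varphi(x')=F(x',y(x'))$, where $q(x',y(x'))=0$. For the surrogate,

$$
\begin{aligned}
q(x',y)&=\frac1B\sum_i\nabla_yg\big(x',y;T_m(x,z_i(x);x')\big),\\
F(x',y)&=\frac1B\sum_if\big(x',y;U_m(\hat y,w_i(\hat y);y)\big)+c_m(x;x').
\end{aligned}
$$

For $\Psi^x_m$, replace $\hat y$ by $y^*(x)$ and take expectations. For $\Phi$, take $q=\mathbb E\nabla_yg(x',y;z(x'))$ and $F=\mathbb Ef(x',y;w(y))$.

In all cases, $q$, $F$ and their Jacobians are $C$-Lipschitz, and $\partial_yq\succeq\gamma I$ is symmetric. Thus $y(\cdot)$ is $C$-Lipschitz and

$$\nabla\varphi=\nabla_{x'}F-(\partial_{x'}q)^\top v,\qquad v=(\partial_yq)^{-1}\nabla_yF.$$

This expression is bounded by $C$ and is $C$-Lipschitz in $(x',y)$.

For a second such pair $(\tilde q,\tilde F)$, we claim that

$$
\begin{aligned}
\|\tilde y(x')-y(x')\|&\le\|\tilde q-q\|/\gamma,\\
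\|\nabla\tilde\varphi(x')-\nabla\varphi(x')\|&\le C\big(\|\tilde q-q\|+\|(\partial\tilde q-\partial q)^\top v\|+\|\nabla\tilde F-\nabla F\|\big),
\end{aligned}\tag{8}
$$

with the right sides evaluated at $(x',y(x'))$. The first bound is strong convexity. It lets us evaluate both gradient formulas at $y(x')$, at a cost of $C\|\tilde q-q\|$. The second bound then follows from

$$\tilde v-v=(\partial_y\tilde q)^{-1}\big[\nabla_y\tilde F-\nabla_yF-(\partial_y\tilde q-\partial_yq)v\big].$$

(i) Let $y^\circ$ be the exact empirical minimizer, so that $\|\hat y-y^\circ\|\le1/B$. With the inputs fixed, $y^\circ$ is $C$-Lipschitz in $x$. Moving $x$ therefore changes $q$, $\partial q$ and $\nabla F$ by at most $C(\|x-\tilde x\|+1/B)$, whichever approximate solutions are returned. The term $1/B$ is absent for $\Psi_m^x$. Apply Eq. (8).

(ii) By Assumption 2, replacing one input changes $q$ and $\partial q$ by at most $C/B$. It then changes $y^\circ$, $\hat y$, $V$ and $\nabla F$ by at most $C/B$. Apply Eq. (8) again.

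(iii) Use Eq. (8) with the population pair as $(q,F)$ and the empirical pair as $(\tilde q,\tilde F)$. The vectors $\tilde q-q$ and $(\partial\tilde q-\partial q)^\top v$ are averages of $B$ independent centered vectors of norm at most $C$. Taking $x'=x$ gives the bounds on $\hat y$.

The vector $\nabla\tilde F-\nabla F$ is such an average up to an error $C\|\hat y-y^*(x)\|$. Hence the gradient error has second moment at most $C/B$. Part (ii) and Lemma 3 give the fourth moment.

(iv) Let $q_0(y)=\mathbb E\nabla_yg(x,y;z(x))$. Let $y^\circ_i$ be the minimizer after $z_i$ is replaced by an independent copy. Since $y^\circ_i$ is independent of $\zeta_i$ and $\sum_i\nabla_yg(x,y^\circ;\zeta_i)=0$,

$$\|\mathbb Eq_0(y^\circ)\|=\Big\|\frac1B\sum_i\mathbb E\big[\nabla_yg(x,y_i^\circ;\zeta_i)-\nabla_yg(x,y^\circ;\zeta_i)\big]\Big\|\le\frac CB .$$

Expanding $q_0$ at $y^*(x)$ and using (iii) gives $\|\mathbb Ey^\circ-y^*(x)\|\le C/B$. Finally, $\mathbb E[V\mid\hat y]$ is the value at $\hat y$ of the $C$-smooth function $y\mapsto\mathbb Ef(x,y;w(y))$. Expanding this function at $y^*(x)$ bounds the bias of $V$. ∎

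In Appendices C–F we write $x_j=x_{r,j}$ and $h_j=h_{r,j}$ within iteration $r$. We let $e(m)\in\mathbb R^K$ have entries $e_j(m)=e_m(x_j,x_{j+1})$. The $\sigma$-field $\mathcal G_r$ is generated by $\mathcal F_r$ and the training rounds of iteration $r$. It determines all $x_j$, and the audits are independent given $\mathcal G_r$.

## C Proof of Proposition 1

### C.1 Finite Classes

Put $D=\widehat\Phi^{x_j}_m-\Psi^{x_j}_m$ and $d_j(m)=D(x_{j+1})-D(x_j)$. Then

$$p_j(m)=\Phi(x_{j+1})-\Phi(x_j)+e_j(m)+d_j(m).$$

The step depends on the same batch as $D$. To handle this, condition on $\mathcal F_r$ and the earlier training rounds, and split the step into its mean $\bar s$ and a centered part $n$. Smoothness gives

$$|d_j(m)|\le\|\bar s\|\int_0^1\|\nabla D(x_j+t\bar s)\|\,dt+\|\nabla D(x_j+\bar s)\|\,\|n\|+C\|n\|^2 .$$

The gradients are now evaluated at fixed points, so Lemma 4(iii) applies. Also $\mathbb E\|n\|^4\le C/B^2$ by Lemmas 3 and 4(ii). Therefore, for every $m$,

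$$B\,\mathbb E[\|d(m)\|^2\mid\mathcal F_r]\le C\big(\alpha^2\mathbb E[H_r\mid\mathcal F_r]+1/B\big).\tag{9}$$

Now condition on $\mathcal G_r$, and define

$$\nu_j=\sqrt B\,(V_j-\mathbb E[V_j\mid\mathcal G_r]),\qquad\omega_j=\nu_{j+1}-\nu_j,$$

$$t_j(m)=\sqrt B\,\big(p_j(m)-\mathbb E[V_{j+1}-V_j\mid\mathcal G_r]\big).$$

Lemma 4(iv) gives

$$\big\|t(m)-\sqrt B\,(e(m)+d(m))\big\|\le C/\sqrt B.\tag{10}$$

By Lemma 4(ii) and Hoeffding's lemma for the Doob increments, $\mathbb Ee^{s\nu_j}\le e^{\sigma^2s^2/2}$ for all $s$, with $\sigma=\sigma(L,\gamma)$. Independence then gives $\mathbb Ee^{\langle a,\omega\rangle}\le e^{2\sigma^2\|a\|^2}$ for $a\in\mathbb R^K$. Set $\eta=1/(16\sigma^2)$.

The exponent in Eq. (4) is $-\eta\|t(m)-\omega\|^2$. After cancelling the common term $\|\omega\|^2$,

$$\log\frac{\pi_{r+1}(m^*)}{\pi_r(m^*)}=-\eta\|t(m^*)\|^2+2\eta\langle t(m^*),\omega\rangle-\log\sum_m\pi_r(m)\,e^{-\eta\|t(m)\|^2+2\eta\langle t(m),\omega\rangle}.$$

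Since $-\log s\ge1-s$, its conditional expectation is at least

$$-\eta\|t(m^*)\|^2+\sum_m\pi_r(m)\big(1-e^{-\eta\|t(m)\|^2/2}\big).$$

The logarithms sum over $r$ to at most $\log|\mathcal M|$, and $1-e^{-\eta s/2}\ge(1-e^{-\eta/2})(s\wedge1)$. Hence

$$\sum_r\mathbb E\sum_m\pi_r(m)\big(\|t(m)\|^2\wedge1\big)\le C\Big(\log|\mathcal M|+\sum_r\mathbb E\|t(m^*)\|^2\Big).$$

Steps have length at most one, so (F) gives $B\|e(m^*)\|^2\le\alpha^2H_r$. Applying Eqs. (9) and (10) on both sides proves the proposition under (F). ∎

### C.2 Location Families

Fix one level, and write $E=\widehat A_r-A$, $X=X_r$, $S=S_r$, $S_+=S_{r+1}$ and $Q=X^\top S^{-1}X$.

The columns of $Y=Z_r-AX$ are differences of successive, independent, rescaled means of audit base noise. At either level, $Y$ is centered and independent of $(\mathcal F_r,X)$, and $\mathbb E\,Y^\top Y\preceq4L^2I$.

Before projection, the new error is $(ES+YX^\top)S_+^{-1}$. The Woodbury identity gives

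$$SS_+^{-1}S=S-X(I+Q)^{-1}X^\top,\qquad\operatorname{tr}(X^\top S_+^{-1}X)=\operatorname{tr}\big(Q(I+Q)^{-1}\big)\le\log\det(I+Q).$$

Projection does not increase the distance to $A$. Thus the potential $\phi_r=\|(\widehat A_r-A)S_r^{1/2}\|_F^2$ satisfies

$$\mathbb E[\phi_{r+1}\mid\mathcal F_r,X]\le\phi_r-\|EX(I+Q)^{-1/2}\|_F^2+4L^2\log\det(I+Q).$$

Separating the cases $\|Q\|\le1$ and $\|Q\|>1$ gives

$$\|EX\|_F^2\wedge1\le2\|EX(I+Q)^{-1/2}\|_F^2+2\log\det(I+Q).$$

The log-determinants sum to $\log\det S_R$. By Lemma 4(i) and (iii), $\|X\|_F^2\le CB$. Since $\phi_0\le L^2$, summing gives

$$\sum_r\mathbb E\big(\|(\widehat A_r-A)X_r\|_F^2\wedge1\big)\le C\,\Xi.\tag{11}$$

It remains to relate this to $\rho_r$. Let $E_d,E_c$ be the errors at the two levels. In $\Psi^x_m(x')$, the LL data are $z(x')+E_d(x'-x)$ and the UL data are $w(y)+E_c(y-y^*(x))$. Eq. (8) and the Lipschitz property of $f$ give

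$$|e_m(x,x')|\le C\big(\|E_d(x'-x)\|+\|E_c(y^*(x')-y^*(x))\|\big).$$

Eq. (11) controls the contribution of the first term directly.

For the second, let $X$ be the UL regressor, and let $X^*$ have columns $\sqrt B(y^*(x_{j+1})-y^*(x_j))$. Given $\mathcal G_r$, the matrix $E_cX$ is $C/\sqrt B$-stable in $(K+1)B$ inputs, in Frobenius norm. Its mean is within $C/\sqrt B$ of $E_cX^*$ by Lemma 4(iv). Eq. (7) yields

$$\|E_cX^*\|_F^2\wedge1\le C\,\mathbb E\big[\|E_cX\|_F^2\wedge1\mid\mathcal G_r\big]+C/B.$$

Together with Eq. (11), this gives $\sum_r\mathbb E\rho_r\le C(\Xi+R/B)$. ∎

## D Proof of Lemma 1

Let $\mu_j=\sum_m\pi_r(m)\nabla\Psi_m^{x_j}(x_j)$. By Lemma 4(iii), $\mathbb E[\|h_j-\mu_j\|^2\mid\mathcal F_r]\le C/B$.

For every $m$, we have $\Phi(x_j)=\Psi_m^{x_j}(x_j)$ and $\Phi(x_{j+1})=\Psi^{x_j}_m(x_{j+1})-e_j(m)$. Apply smoothness of $\Psi_m^{x_j}$ and average over $m$. For small $\alpha_0$,

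$$
\begin{aligned}
\Phi(x_{j+1})-\Phi(x_j)&\le-\alpha\langle\mu_j,h_j\rangle+C\alpha^2\|h_j\|^2+\sum_m\pi_r(m)|e_j(m)|\\
&\le-\frac\alpha2\|h_j\|^2+\alpha\|h_j-\mu_j\|^2+\sum_m\pi_r(m)|e_j(m)|.
\end{aligned}
$$

Since $e_m(x,x)=0$ and $\|\nabla e_m\|\le C$, we have $\|e(m)\|\le C\alpha\sqrt{H_r}$. Whether or not $B\|e(m)\|^2$ exceeds one, it follows that

$$\|e(m)\|\le\big(B^{-1/2}+C\alpha\sqrt{H_r}\big)\big(B\|e(m)\|^2\wedge1\big)^{1/2}.$$

Jensen's and Young's inequalities now give

$$\sum_j\sum_m\pi_r(m)|e_j(m)|\le\sqrt K\big(B^{-1/2}+C\alpha\sqrt{H_r}\big)\sqrt{\rho_r}\le\frac\alpha4H_r+C\alpha\rho_r+\frac C{\alpha B}.$$

Sum the descent inequalities over $j$, take expectations and multiply by $4/\alpha$. ∎

## E Proof of Lemma 2

All expectations in this proof are conditional on $\mathcal F_r$. By Lemma 4(i)–(ii) and induction on $j$, each $h_j$ is $C/B$-stable in the $2KB$ training inputs. Lemma 3 gives $\operatorname{tr}\Gamma_r\le C$.

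Fix $m$ and put $u_m=\nabla e_m(x_r,x_r)$. For a path $p=(p_0,\dots,p_K)$ starting at $x_r$, let $|p|=\max_j\|p_j-x_r\|$ and

$$
\begin{aligned}
\Theta(p)&=\sum_{j<K}e_m(p_j,p_{j+1})-\langle u_m,p_K-p_0\rangle\\
&=\sum_{j<K}\int_0^1\big\langle\nabla e_m\big(p_j,p_j+t(p_{j+1}-p_j)\big)-u_m,\ p_{j+1}-p_j\big\rangle\,dt.
\end{aligned}
$$

By Lemma 4(i), $\nabla e_m$ is jointly $C$-Lipschitz. Both factors in each inner product are therefore $C$-Lipschitz in $p$ and have norm at most $C|p|$. For two such paths with $n=\max_j\|p_j-\bar p_j\|$, this gives

$$|\Theta(p)-\Theta(\bar p)|\le C(|\bar p|+n)\,n.$$

Take $p$ to be the actual path and $\bar p$ its mean. Then $|\bar p|^2\le C\alpha^2\mathbb EH_r$, and $\mathbb En^4\le C\alpha^4/B^2$ by Lemma 3. Hence

$$B\,\mathbb E|\Theta(p)-\Theta(\bar p)|^2\le C\alpha^4(\mathbb EH_r+1/B).\tag{12}$$

Consider the scalar

$$X=\sqrt B\big(\Theta(\bar p)+\langle u_m,p_K-p_0\rangle\big)=\sqrt B\sum_je_j(m)-\sqrt B\big(\Theta(p)-\Theta(\bar p)\big).$$

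The first expression shows that $X$ is $C/\sqrt B$-stable and has variance $\alpha^2\|u_m\|_{\Gamma_r}^2$. Apply Eq. (7), and then use the second expression with Eq. (12):

$$\alpha^2\|u_m\|^2_{\Gamma_r}\le C\,\mathbb E(X^2\wedge1)\le C\,\mathbb E\big(B\|e(m)\|^2\wedge1\big)+C\alpha^4(\mathbb EH_r+1/B).$$

Finally, $\nabla\Phi(x_r)=\mu_0-\sum_m\pi_r(m)u_m$ and $\|\mu_0\|^2\le2\,\mathbb EH_r+C/B$. Average the last display over $m$, and use the convexity of $\|\cdot\|^2_{\Gamma_r}$ and the bound $\|\Gamma_r\|\le C$. ∎

## F Proofs of Theorem 1, Corollary 1 and Proposition 2

**Theorem 1.** Sum Lemma 1 over $r$ and insert Proposition 1:

$$\sum_r\mathbb EH_r\le\frac{4\Delta}\alpha+C\Xi+C\alpha^2\sum_r\mathbb EH_r+\frac{CR}{\alpha^2B}.$$

Choose $\alpha_0$ with $C\alpha_0^2\le1/2$. Then $\sum_r\mathbb EH_r=\mathcal O(R\delta)$, and Proposition 1 gives $\sum_r\mathbb E\rho_r=\mathcal O(R\delta)$. Lemma 2 proves Eq. (6) at $j=0$. The other $j$ follow from

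$$\|\nabla\Phi(x_{r,j})-\nabla\Phi(x_r)\|^2\le CH_r.\tag{13}$$

For the sample bounds, take $B$ of order $1/\epsilon$ and $R$ of order $(1+\Delta+\Xi)/\epsilon$.

For computation under (L), Lemma 4(i) and (iii) place each warm start within distance $C$ of the new LL solution. Full-batch gradient descent reaches accuracy $1/(CB)$ in $\mathcal O(\log(2B))$ passes. A Neumann series computes the vector $v$ of Lemma 4 to the same accuracy in $\mathcal O(\log(2B))$ passes. One further pass gives $h$ within $1/B$. ∎

**Corollary 1.** By Eq. (13), it suffices to bound the gradients at the points $x_r$. Part (a) is immediate.

For (b), condition on $\mathcal F_r$. Let $\bar x_j$ be the orbit of $x\mapsto x-\alpha b_r(x)$ started at $x_r$. Put $\chi_j=x_j-\bar x_j$, and let $n_j$ be $h_j$ minus its mean given the past. Then

$$\chi_{j+1}=\chi_j-\alpha\big(b_r(x_j)-b_r(\bar x_j)\big)-\alpha n_j+\alpha\beta_j,\qquad\|\beta_j\|\le L/B.$$

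Lemmas 3 and 4(ii) give $\mathbb E\|n_j\|^4\le C/B^2$. By induction, $\mathbb E\|\chi_j\|^4\le C/B^2$ and $\|\bar x_j-x_r\|\le C\|b_r(x_r)\|$. Regularity of $b_r$ gives

$$\|b_r(x_j)-b_r(\bar x_j)-J_r\chi_j\|\le C(\|b_r(x_r)\|+\|\chi_j\|)\|\chi_j\|.$$

Unrolling the recursion, we obtain

$$-\chi_K/\alpha=\sum_{j<K}(I-\alpha J_r)^{K-1-j}n_j+\varepsilon,\qquad B\,\mathbb E\|\varepsilon\|^2\le C(\|b_r(x_r)\|^2+1/B).$$

The left side has covariance $\Gamma_r/B$. The $n_j$ are martingale differences, so the sum has covariance at least $W_r/B$. Thus

$$W_r\preceq2\Gamma_r+C(\|b_r(x_r)\|^2+1/B)I.$$

The hypothesis implies $\lambda I\preceq W_r+\|b_r(x_r)\|^2I$. Moreover, $\|b_r(x_r)\|^2\le2\,\mathbb E[H_r\mid\mathcal F_r]+C/B$. Since $\|\nabla\Phi\|\le C$,

$$\lambda\|\nabla\Phi(x_r)\|^2\le2\|\nabla\Phi(x_r)\|^2_{\Gamma_r}+C\big(\mathbb E[H_r\mid\mathcal F_r]+1/B\big).$$

Eq. (6) proves (b).

For (c), take the inner product of $\nabla\Phi(x_r)=\mu_0-\sum_m\pi_r(m)u_m$ with $\nabla\Phi(x_r)$. This gives

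$$\|\nabla\Phi(x_r)\|^2\le\|\mu_0\|^2+2\Lambda\|\nabla\Phi(x_r)\|_{\Gamma_r}.$$

Average over $r$, and use the bound on $\mu_0$ from Appendix E, Jensen's inequality and Eq. (6). ∎

**Proposition 2.** Here $\hat y=x$ and $\nabla\Phi=\nabla\psi+a$. Let $a_r$ be the mean slope under $\pi_r$. The direction at $x$ has mean $b_r(x)=\nabla\psi(x)+a_r$ and covariance $u_1u_1^\top/(2B)$. The first three derivatives of $\psi$ are bounded by absolute constants, and $\nabla^2\psi(0)=P$.

Suppose $\mathcal V=\mathbb R^d$. The vectors $(I-\alpha P)^ju_1$ for $j<d$ span $\mathbb R^d$. By continuity, there are $r_0,\lambda_0>0$ such that $W_r\succeq\lambda_0I$ whenever $\|x_r\|\le r_0$. Put

$$a_0=\tfrac13\inf_{\|x\|\ge r_0}\|\nabla\psi(x)\|.$$

Then $0<a_0\le\sqrt{\lambda_{\min}(P)}$, so we may take $\Delta=1$. If all slopes have norm at most $a_0$, then $\|b_r(x_r)\|\le a_0$ forces $\|x_r\|<r_0$. Corollary 1(b) applies with $\lambda=\min\{\lambda_0,a_0^2\}$.

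Now take the class $\{a,-a\}$ with $a\perp\mathcal V$. The space $\mathcal V$ is invariant under $P$. While the weights are uniform and the iterate lies in $\mathcal V$, the next step lies in $\mathcal V$. The two models then make equal predictions, so the weights remain uniform. By induction, all iterates lie in $\mathcal V$, where the component of $\nabla\Phi$ orthogonal to $\mathcal V$ is $a$. ∎

## G Proof of Theorem 2

Let $\psi(x)=\sqrt{1+x^2}$, start at $0$, and take

$$g=\tfrac12(y-\zeta)^2,\qquad f=\psi(x)+y+\sin(x+\xi),\qquad\zeta=\zeta^{(0)}\pm a(x).$$

Here $\xi$ is uniform on $[0,2\pi]$, and $\zeta^{(0)}$ has density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The function $a$ will satisfy $a(0)=0$ and $|a'|,|a''|\le1$.

Then $\Phi_\pm=\psi\pm a$, and Assumptions 1–2 hold with $\Delta=1$. The two models have $T=\zeta\pm(a(x')-a(x))$, $U=\xi$ and $c=0$. The last UL training batch gives $\Gamma_r\ge\operatorname{Var}\cos(x+\xi)=1/2$.

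UL samples have the same law under both signs, so we treat them as internal randomness. Since $\int((\sqrt p)')^2=\pi^2/4$, the two laws of an LL sample at $x$ have Hellinger affinity at least $1-5a(x)^2$.

Suppose that $\sum_ta(x_t)^2\le1/40$ on every transcript. Backward induction, using $(1-s)(1-t)\ge1-s-t$, shows that the two transcript laws have affinity at least $7/8$. Their total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$. Consequently, for nonnegative functions $\ell_\pm$ of the transcript,

$$\ell_++\ell_-\ge s\ \text{ everywhere}\quad\Longrightarrow\quad\max_\pm\mathbb E_\pm\ell_\pm\ge s/4.\tag{14}$$

**Part (a).** Take $a(x)=\theta^2\sin(x/\theta)$ with $\theta^4=1/(40N)$. The bound on $\sum_ta(x_t)^2$ holds for every algorithm. Considering $|x|\le\theta$ and $|x|>\theta$ separately gives

$$\Phi_+'(x)^2+\Phi_-'(x)^2=2\psi'(x)^2+2\theta^2\cos^2(x/\theta)\ge\theta^2/2.$$

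Eq. (14) gives the lower bound $\theta^2/8$.

**Part (b).** Take $a(x)=\theta x$ with $\theta^4=1/(320N)$. Stop the algorithm just before a sample would make $\sum_tx_t^2$ exceed $8N\theta^2$. The stopped transcript satisfies $\sum_ta(x_t)^2\le1/40$.

On $[-1,1]$, we have $\Phi_\pm'(x)^2\ge x^2/4-\theta^2$. If stopping occurs, the original algorithm therefore has $\sum_t\Phi'_\pm(x_t)^2\ge N\theta^2$ under either sign, and we set $\ell_\pm=N\theta^2$. Otherwise, we set $\ell_\pm=\sum_t\Phi_\pm'(x_t)^2$.

In both cases $\ell_++\ell_-\ge2N\theta^2$. By Eq. (14), the expected average squared gradient is at least $\theta^2/2$ under one of the signs. ∎
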